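\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ua}{\mathord{\uparrow}}
\newcommand{\set}[2]{\{#1\mid #2\}}
\newcommand{\Wit}{\mathfrak{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\NN}{\mathbb{N}}
\DeclareMathOperator{\Int}{int}

\begin{document}

\begin{frontmatter}

\title{Quasicontinuous Domains in Formal Concept Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Guo and Li represented continuous domains by formal contexts equipped with a kernel operator and a selection of finite sets of attributes. We extend their categorical equivalence to all quasicontinuous domains, using plain formal contexts that satisfy one axiom. For the concepts and morphisms used here, which extend theirs, this is the largest possible extension by countably many axioms: a class of contexts axiomatized in $L_{\omega_1\omega}$, possibly with auxiliary structure, is equivalent to a full subcategory of dcpos if and only if all its members satisfy our axiom. We also determine whether kernel operators can give the same extension. Every quasicontinuous domain with a second-countable Scott topology is isomorphic to the image of a Scott-continuous kernel operator on a quasialgebraic domain. Without countability this fails: we construct a quasicontinuous domain that is not a Scott-continuous retract of any quasialgebraic domain.
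\end{abstract}

\end{frontmatter}

\section{Introduction}

Formal Concept Analysis (FCA) builds ordered structures from an incidence relation between objects and attributes. Its classical concepts yield precisely the complete lattices \cite{GW}. Domain theory is concerned with ordered structures in which only directed suprema need exist, and so a description of domains by formal contexts calls for other kinds of concept.

Zhang and Shen \cite{ZS} obtained the algebraic lattices from approximable concepts, and Hitzler, Kr\"otzsch and Zhang \cite{HKZ} made this into an equivalence of categories. Huang, Li and Guo \cite{HLG} reached the algebraic domains. Wang, Guo and Li \cite{WGL} then equipped a context with a kernel attribute operator and a selection of finite sets of attributes, and proved that the resulting category is equivalent to that of continuous domains. Recent representations by information frames \cite{Spreen} and generalized closure spaces \cite{Wang} also concern continuous domains or their subclasses. The polarities of Abbadini and Jung \cite{AJ} cover further dcpos, but directed completeness is part of their definition.

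This leaves the question of how far such a representation can be extended when the axioms speak only of elements and finite sets. We answer it for the notion of concept that underlies \cite{WGL}. The answer is the class of quasicontinuous domains of Gierz, Lawson and Stralka \cite{GLS}, which properly contains the continuous domains. Our results are the following.

\begin{enumerate}[(1)]
\item The defining condition of a continuous formal concept makes sense in any formal context, where it defines what we call a witnessed concept. The contexts satisfying a single axiom (QC) generate exactly the quasicontinuous domains, and they form an equivalent category (Theorems~\ref{t:rep} and~\ref{t:equiv}).
\item With these concepts and the corresponding morphisms, a countably axiomatizable class of contexts is equivalent to a full subcategory of dcpos, by any functor, if and only if all its members satisfy (QC) (Theorem~\ref{t:max}). The axioms may quantify over finite sets and use auxiliary structure, and the contexts may have any cardinality.
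\item Every continuous domain arises from a kernel operator on an algebraic domain, and the construction in \cite{WGL} uses such an operator. The analogous statement for quasicontinuous and quasialgebraic domains is true when the Scott topology is second countable (Theorem~\ref{t:kernel}). It is false in general, even for arbitrary Scott-continuous retractions (Theorem~\ref{t:counter}).
\end{enumerate}

The first result is an FCA form of a known topological fact: the sobrifications of locally hypercompact spaces are the quasicontinuous domains with their Scott topologies (see \cite{Erne,GL}). The main contributions are (2) and (3), which to our knowledge are new. One step in (2) adapts the diagonal argument by which He, Dong and Wang \cite{HDW} showed that countable core-compact dcpos are quasicontinuous. Earlier comparisons of quasicontinuous and quasialgebraic domains include Xu's theorem that the two notions agree for countable dcpos \cite{Xu}, and the example of Shen, Xi and Zhao concerning retractions onto the unit interval \cite{SXZ}.

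Section 2 fixes the background. Section 3 introduces witnessed concepts and proves the representation theorem. Section 4 establishes the categorical equivalence and its maximality. Section 5 treats kernel operators, and Section 6 contains closing remarks.

\section{Preliminaries}

\subsection{Domain theory}

We follow \cite{GHK,GL}. The notation $F\sqsubseteq X$ says that $F$ is a finite, possibly empty, subset of $X$. In a preordered set, $\ua A$ is the upper set generated by $A$. A \emph{dcpo} is a poset with suprema of all directed subsets. An upper set $U$ of a dcpo $D$ is \emph{Scott open} if it meets every directed set whose supremum it contains. These sets form the Scott topology $\sigma(D)$, whose interior operator we denote by $\Int$. The category of dcpos and Scott-continuous functions is $\mathbf{DCPO}$.

We use the following topological forms of the usual definitions; see \cite[Section III-3]{GHK} or \cite[Section 2]{Xu}.

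\begin{definition}\label{d:qc}
Let $D$ be a dcpo.
\begin{enumerate}[(1)]
\item $D$ is a \emph{quasicontinuous domain} if, whenever $x\in U\in\sigma(D)$, there is $F\sqsubseteq U$ with $x\in\Int\ua F$.
\item $D$ is a \emph{continuous domain} if such an $F$ can always be chosen to be a singleton.
\item $D$ is a \emph{quasialgebraic domain} if the Scott-open sets of the form $\ua F$, with $F$ finite, form a base of $\sigma(D)$.
\item $D$ is \emph{countably based} if $\sigma(D)$ has a countable base.
\end{enumerate}
\end{definition}

Two copies of the chain $\NN$ with a common top element form a quasicontinuous domain that is not continuous. A space is \emph{sober} if each completely prime filter of open sets is the family of open neighbourhoods of exactly one point. The second part of the next lemma is a consequence of Rudin's lemma.

\begin{lemma}[{\cite[Section III-3]{GHK}}]\label{l:rudin}
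\begin{enumerate}[(1)]
\item Every quasicontinuous domain is sober in its Scott topology.
\item Let $F_i$, $i\in I$, be nonempty finite subsets of a dcpo such that the family of the sets $\ua F_i$ is filtered. Every Scott-open set containing $\bigcap_i\ua F_i$ contains some $\ua F_i$.
\end{enumerate}
\end{lemma}

A dcpo $D$ is a \emph{retract} of a dcpo $Y$ if there are Scott-continuous functions $s:D\to Y$ and $\rho:Y\to D$ with $\rho\circ s=\mathrm{id}_D$. A \emph{kernel operator} on $Y$ is a monotone idempotent function below the identity. The image of a Scott-continuous kernel operator on $Y$ is a retract of $Y$.

\subsection{Formal concept analysis}

A \emph{formal context} $\PP=(P_o,P_a,\vDash)$ consists of a set $P_o$ of objects, a set $P_a$ of attributes and a relation ${\vDash}\subseteq P_o\times P_a$. For $g\in P_o$ and $M\subseteq P_a$, put
\[
\alpha(g)=\set{m\in P_a}{g\vDash m},\qquad
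\omega(M)=\set{g\in P_o}{M\subseteq\alpha(g)}.
\]
The \emph{object preorder} is given by $g\leq h$ if and only if $\alpha(g)\subseteq\alpha(h)$. The context is \emph{countable} if $P_o$ and $P_a$ are both at most countable.

An attribute continuous formal context in the sense of \cite{WGL} has, in addition, an operator $\tau$ on the subsets of $P_a$ and a family $\mathcal F_\tau$ of nonempty finite subsets of $P_a$. One writes $\lceil B\rceil$ for the value of $\tau$ at the attribute closure of $B$. We shall need only the following two properties, valid for all $F,G\in\mathcal F_\tau$:
\begin{gather}
G\subseteq\lceil F\rceil\ \Rightarrow\ \lceil G\rceil\subseteq\lceil F\rceil,\label{e:trans}\\
M\sqsubseteq\lceil F\rceil\ \Rightarrow\ (\exists F'\in\mathcal F_\tau)\ (M\subseteq\lceil F'\rceil,\ F'\subseteq\lceil F\rceil).\label{e:interp}
\end{gather}
A \emph{continuous formal concept} is a set $Q\subseteq P_a$ such that each $M\sqsubseteq Q$ satisfies $M\subseteq\lceil F\rceil\subseteq Q$ for some $F\in\mathcal F_\tau$.

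\section{Representation of quasicontinuous domains}

\subsection{Witnessed concepts}

We let the objects of a context take over the role of the selection $\mathcal F_\tau$.

\begin{definition}
A \emph{witnessed concept} of a formal context $\PP$ is a set $Q\subseteq P_a$ such that
\begin{enumerate}
\item[{\bf(WC)}] $M\sqsubseteq Q\ \Rightarrow\ (\exists g\in P_o)\ M\subseteq\alpha(g)\subseteq Q$.
\end{enumerate}
Such an object $g$ is a \emph{witness} for $M$ in $Q$. The set of witnessed concepts, ordered by inclusion, is denoted by $\Wit(\PP)$.
\end{definition}

For $M\sqsubseteq P_a$ and $E\sqsubseteq P_o$, put
\[
[M]=\set{Q\in\Wit(\PP)}{M\subseteq Q},\qquad
\langle E\rangle=\set{Q\in\Wit(\PP)}{(\exists e\in E)\ \alpha(e)\subseteq Q}.
\]
For a single attribute $m$ we write $[m]$ and $\omega(m)$. The sets $[M]$ are a base of a $T_0$ topology, the \emph{attribute topology}, whose specialization order is inclusion.

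\begin{proposition}\label{p:basic}
Let $\PP$ be a formal context.
\begin{enumerate}[(1)]
\item $\Wit(\PP)$ contains every $\alpha(g)$ and is closed under directed unions. Hence it is a dcpo, and every attribute-open set is Scott open.
\item If $N\sqsubseteq P_a$, $E\sqsubseteq P_o$ and $\omega(N)\subseteq\ua E$, then $[N]\subseteq\langle E\rangle$.
\item If $\PP=(Z,\mathcal O,\in)$ for a sober space $Z$ with topology $\mathcal O$, then $\alpha$ is a homeomorphism of $Z$ onto $\Wit(\PP)$ with the attribute topology.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The object $g$ is a witness for every finite subset of $\alpha(g)$. A finite subset of a directed union lies in one member, and a witness in that member is a witness in the union.

(2) If $g$ is a witness for $N$ in $Q$, then $\alpha(e)\subseteq\alpha(g)\subseteq Q$ for some $e\in E$.

(3) The map $\alpha$ is injective and $\alpha^{-1}([M])=\bigcap M$, so only surjectivity remains. Let $Q\in\Wit(\PP)$. A witness for $M\sqsubseteq Q$ belongs to every open set containing $\bigcap M$, where $\bigcap\emptyset=Z$. Hence $Q$ is a filter. If $\bigcup_iU_i\in Q$, a witness for this attribute lies in some $U_i$, and then $U_i\in Q$. So $Q$ is completely prime, and $Q=\alpha(z)$ for some $z\in Z$.
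\end{proof}

\begin{definition}
A formal context is \emph{quasicontinuous} if every object $g$ satisfies
\begin{enumerate}
\item[{\bf(QC)}] $M\sqsubseteq\alpha(g)\ \Rightarrow\ (\exists E\sqsubseteq\omega(M))(\exists N\sqsubseteq\alpha(g))\ \omega(N)\subseteq\ua E$.
\end{enumerate}
\end{definition}

The structures of \cite{WGL} are included as follows.

\begin{proposition}\label{p:induced}
For an attribute continuous formal context, let $\PP$ be the context with object set $\mathcal F_\tau$, attribute set $P_a$ and $\alpha(F)=\lceil F\rceil$. The witnessed concepts of $\PP$ are the continuous formal concepts, and $\PP$ satisfies \textup{(QC)} with $E$ a singleton.
\end{proposition}

\begin{proof}
The first assertion compares two identical conditions. Given $M\sqsubseteq\lceil F\rceil$, take $F'$ from \eqref{e:interp}, and put $E=\{F'\}$ and $N=F'$. Then $\omega(N)\subseteq\ua E$ by \eqref{e:trans}.
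\end{proof}

\subsection{Representation theorem of quasicontinuous domains}

For a dcpo $D$, let $Rep(D)$ be the context $(D,\sigma(D),\in)$.

\begin{theorem}[Representation theorem]\label{t:rep}
A formal context $\PP$ is quasicontinuous if and only if $\Wit(\PP)$ is a quasicontinuous domain whose Scott topology is the attribute topology. In that case, $\Wit(\PP)$ is continuous if and only if the set $E$ in \textup{(QC)} can always be chosen to be a singleton.

Moreover, for every quasicontinuous domain $D$, the context $Rep(D)$ is quasicontinuous and $\alpha:D\to\Wit(Rep(D))$ is an order isomorphism.
\end{theorem}

\begin{proof}
Assume (QC), and let $Q\in\Wit(\PP)$. Given $M\sqsubseteq Q$, apply (QC) to $M$ and a witness for $M$ in $Q$. By Proposition~\ref{p:basic}(2), the resulting sets satisfy
\[
Q\in[N]\subseteq\langle E\rangle\subseteq[M].
\]
Thus the attribute neighbourhoods of $Q$ of the form $\langle E\rangle$ are a neighbourhood base at $Q$. They form a filtered family of nonempty finitely generated upper sets with intersection $\ua Q$. By Lemma~\ref{l:rudin}(2), each Scott-open set containing $Q$ contains one of them. Hence the two topologies agree and $\Wit(\PP)$ is quasicontinuous. If $E$ can always be a singleton, then $\Wit(\PP)$ is continuous.

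Conversely, suppose that $\Wit(\PP)$ is quasicontinuous and that the topologies agree. Let $M\sqsubseteq\alpha(g)$. There are $\mathcal A\sqsubseteq[M]$ and $N\sqsubseteq\alpha(g)$ with $[N]\subseteq\ua\mathcal A$. Form $E$ by choosing a witness for $M$ in each member of $\mathcal A$. Then $E\sqsubseteq\omega(M)$ and $\omega(N)\subseteq\ua E$. In the continuous case $\mathcal A$, and hence $E$, can be a singleton.

The last assertion follows from the first, together with Lemma~\ref{l:rudin}(1) and Proposition~\ref{p:basic}(3).
\end{proof}

\section{The category of quasicontinuous formal contexts}

\subsection{Morphisms}

For a relation $\HH\subseteq P_o\times P'_a$, write $\HH(g)=\set{m'}{(g,m')\in\HH}$.

\begin{definition}
A \emph{morphism} $\HH:\PP\to\PP'$ between arbitrary formal contexts is a relation $\HH\subseteq P_o\times P'_a$ such that, for every $g\in P_o$,
\begin{enumerate}
\item[{\bf(M1)}] $M'\sqsubseteq\HH(g)\ \Rightarrow\ (\exists g'\in P'_o)\ M'\subseteq\alpha(g')\subseteq\HH(g)$;
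\item[{\bf(M2)}] $m'\in\HH(g)\ \Rightarrow\ (\exists N\sqsubseteq\alpha(g))(\forall h\in\omega(N))\ m'\in\HH(h)$.
\end{enumerate}
For such a relation and $Q\in\Wit(\PP)$, put
\[
\phi_{\HH}(Q)=\bigcup\set{\HH(g)}{g\in P_o,\ \alpha(g)\subseteq Q}.
\]
The composite of $\HH$ with $\HH':\PP'\to\PP''$ is given by $(\HH'\circ\HH)(g)=\phi_{\HH'}(\HH(g))$.
\end{definition}

\begin{proposition}\label{p:mor}
The assignment $\HH\mapsto\phi_{\HH}$ is a bijection from the morphisms $\PP\to\PP'$ onto the functions $\Wit(\PP)\to\Wit(\PP')$ that are continuous for the attribute topologies. These functions are Scott-continuous. The bijection preserves composition and sends $\vDash$ to the identity.
\end{proposition}

\begin{proof}
By (M2), $g\leq h$ implies $\HH(g)\subseteq\HH(h)$. Hence $\phi_{\HH}(\alpha(g))=\HH(g)$, and the assignment is injective.

Let $M'\sqsubseteq\phi_{\HH}(Q)$. Applying (M2) to each element of $M'$ gives $N\sqsubseteq Q$ such that $M'\subseteq\HH(h)$ for all $h\in\omega(N)$. If $R\in[N]$ and $h$ is a witness for $N$ in $R$, then
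\[
M'\subseteq\HH(h)\subseteq\phi_{\HH}(R).
\]
For $R=Q$, this and (M1) show that $\phi_{\HH}(Q)$ is a witnessed concept. For general $R$, it shows that $\phi_{\HH}([N])\subseteq[M']$. So $\phi_{\HH}$ is attribute-continuous. It is monotone, and it preserves directed unions because $N$ is finite.

Conversely, let $\phi$ be attribute-continuous and put $\HH(g)=\phi(\alpha(g))$. Condition (M1) holds because the values of $\phi$ are witnessed concepts, and (M2) holds by continuity. Monotonicity gives $\phi_{\HH}(Q)\subseteq\phi(Q)$. If $m'\in\phi(Q)$, choose $N\sqsubseteq Q$ with $\phi([N])\subseteq[m']$. A witness $g$ for $N$ in $Q$ then satisfies $m'\in\HH(g)$. Thus $\phi=\phi_{\HH}$.

Finally, $(\HH'\circ\HH)(g)=\phi_{\HH'}(\phi_{\HH}(\alpha(g)))$, so $\HH'\circ\HH$ is the morphism corresponding to $\phi_{\HH'}\circ\phi_{\HH}$. The identity function corresponds to $\HH(g)=\alpha(g)$.
\end{proof}

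\subsection{Categorical equivalence}

By Proposition~\ref{p:mor}, formal contexts and their morphisms form a category $\mathbf{CXT}$, and $\Wit$ extends to a faithful functor $\mathbf{CXT}\to\mathbf{DCPO}$. Let $\mathbf{QCC}$ and $\mathbf{QCD}$ be the full subcategories of quasicontinuous contexts and of quasicontinuous domains.

\begin{theorem}\label{t:equiv}
The functor $\Wit:\mathbf{QCC}\to\mathbf{QCD}$ is an equivalence of categories.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:rep}, it is essentially surjective, and the attribute topologies involved are Scott topologies. It is therefore full and faithful by Proposition~\ref{p:mor}.
\end{proof}

Between the contexts of Proposition~\ref{p:induced}, our morphisms are the relations $\set{(F,m')}{m'\in\phi(\lceil F\rceil)}$ with $\phi$ Scott-continuous. These are the relations that represent Scott-continuous functions in \cite{WGL}, so Theorem~\ref{t:equiv} extends the equivalence given there.

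\subsection{Maximality of the equivalence}

The logic $L_{\omega_1\omega}$ is first-order logic with countable conjunctions and disjunctions. We use its downward L\"owenheim--Skolem theorem \cite{Keisler}: a sentence of $L_{\omega_1\omega}$ in a countable signature that has a model has an at most countable model.

\begin{definition}\label{d:ax}
A class $\mathbf K$ of formal contexts is \emph{countably axiomatizable} if it consists of the underlying contexts of the models of a sentence of $L_{\omega_1\omega}$. The signature contains sorts for objects and attributes and the symbol $\vDash$, and it may have countably many further sorts and symbols.
\end{definition}

A quantifier over finite subsets is a countable conjunction or disjunction of blocks of ordinary quantifiers. A selection of finite sets, or a relation between finite sets and elements, is given by one relation symbol of each arity. So Definition~\ref{d:ax} admits any countable list of axioms of the kind of \eqref{e:trans}, \eqref{e:interp} and (QC). In particular, $\mathbf{QCC}$ is countably axiomatizable.

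We need two lemmas. The first adapts the diagonal argument of \cite[Theorem 3.3]{HDW}. Here the dcpo may be uncountable, and core-compactness is not assumed.

\begin{lemma}\label{l:diag}
If $\PP$ is countable and the attribute topology of $\Wit(\PP)$ is its Scott topology, then $\PP$ is quasicontinuous.
\end{lemma}

\begin{proof}
Suppose that (QC) fails for $g$ and $M$. List $\omega(M)$ as $e_0,e_1,\dots$, with $e_0=g$ and with repetitions allowed. Write $\alpha(g)$ as the union of finite sets $N_0\subseteq N_1\subseteq\cdots$. For each $n$ there is
\[
h_n\in\omega(N_n)\setminus\ua\{e_0,\dots,e_n\}.
\]
The upper set
\[
\mathcal U=\set{Q\in[M]}{Q\not\subseteq\alpha(h_n)\text{ for all }n}
\]
contains $\alpha(g)$. Every attribute neighbourhood of $\alpha(g)$ contains some $\alpha(h_n)$, so $\mathcal U$ is not attribute-open.

We show that $\mathcal U$ is Scott open. Let $\mathcal D\subseteq\Wit(\PP)$ be directed with $\bigcup\mathcal D\in\mathcal U$. Some $Q_0\in\mathcal D$ contains $M$, and by (WC) it contains some $\alpha(e_j)$. Hence $Q_0\not\subseteq\alpha(h_n)$ for all $n\geq j$. For each $n<j$, choose a member of $\mathcal D$ that is not contained in $\alpha(h_n)$. An upper bound in $\mathcal D$ of these finitely many members and $Q_0$ lies in $\mathcal U$. This contradicts the hypothesis.
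\end{proof}

The second lemma uses the classical device of recovering points as constant maps; see \cite{Magill}.

\begin{lemma}\label{l:monoid}
If the endomorphism monoid of $\PP$ in $\mathbf{CXT}$ is isomorphic to that of some $D$ in $\mathbf{DCPO}$, then the attribute topology of $\Wit(\PP)$ is its Scott topology.
\end{lemma}

\begin{proof}
Let $X=\Wit(\PP)$, with attribute topology $\mathcal T$. By Proposition~\ref{p:mor}, the first monoid is that of the $\mathcal T$-continuous self-maps of $X$. We may assume that $X$, and hence $D$, has at least two points.

In both monoids the constant maps $c_x$ are exactly the elements $c$ with $c\circ f=c$ for all $f$. So the isomorphism induces a bijection $X\to D$. Since $f\circ c_x=c_{f(x)}$, the isomorphism is conjugation by this bijection. We may therefore regard $\mathcal T$ and $\sigma(D)$ as two $T_0$ topologies on $X$ with the same continuous self-maps. Given distinct points $a,b$ and a set $A\subseteq X$, let $\chi_A$ take the value $b$ on $A$ and $a$ elsewhere.

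If $D$ is an antichain, all self-maps are continuous. Choose $a,b$ so that some $\mathcal T$-open set contains $b$ but not $a$. The maps $\chi_A$ show that $\mathcal T$ is discrete, and the conclusion follows.

Otherwise choose $a<b$ in $D$. Then $\chi_A$ is continuous if and only if $A\in\sigma(D)$. There are three possibilities for the $T_0$ topology that $\mathcal T$ induces on $\{a,b\}$. Accordingly, $\sigma(D)$ consists of the $\mathcal T$-open sets, of the $\mathcal T$-closed sets, or of the $\mathcal T$-clopen sets.

In the first case the two specialization orders agree, so $\mathcal T$ is the Scott topology of $X$. In the second case every union of $\mathcal T$-closed sets is $\mathcal T$-closed. Then every upper set of $(X,\subseteq)$, and in particular every Scott-open set, belongs to $\mathcal T$; the reverse inclusion is Proposition~\ref{p:basic}(1). The third case is impossible, because $a<b$ prevents $\sigma(D)$ from being closed under complements.
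\end{proof}

\begin{theorem}[Maximality theorem]\label{t:max}
Let $\mathbf K$ be a countably axiomatizable class of formal contexts, regarded as a full subcategory of $\mathbf{CXT}$. The following are equivalent.
\begin{enumerate}[(1)]
\item Every member of $\mathbf K$ is quasicontinuous.
\item For all $\PP,\PP'\in\mathbf K$, every Scott-continuous function $\Wit(\PP)\to\Wit(\PP')$ is induced by a morphism.
\item $\mathbf K$ is equivalent to some full subcategory of $\mathbf{DCPO}$.
\end{enumerate}
Thus $\mathbf{QCC}$ is the largest countably axiomatizable class with property \textup{(2)} or \textup{(3)}.
\end{theorem}

\begin{proof}
Theorem~\ref{t:equiv} shows that (1) implies (2). Under (2), the functor $\Wit$ is full and faithful on $\mathbf K$, which gives (3).

Assume (3), and let $\theta$ axiomatize $\mathbf K$. If (1) fails, the sentence $\theta\wedge\neg\mathrm{(QC)}$ has a model, and so it has a countable model. Its underlying context $\PP$ belongs to $\mathbf K$. By (3), the endomorphism monoid of $\PP$ is isomorphic to that of a dcpo. Lemmas~\ref{l:monoid} and~\ref{l:diag} now show that $\PP$ satisfies (QC), a contradiction.
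\end{proof}

\begin{remark}
Let $R$ be any relation between finite subsets of $P_a$ and elements of $P'_a$. If $Q\mapsto\set{m'}{(\exists F\sqsubseteq Q)\ (F,m')\in R}$ maps $\Wit(\PP)$ into $\Wit(\PP')$, then it is attribute-continuous, and hence equals some $\phi_{\HH}$. So other axioms for relations acting in this way cannot make (2) true for a larger class.
\end{remark}

\begin{example}
The axiomatizability hypothesis is needed. Let $D$ consist of countably infinitely many disjoint copies of $\NN$ and a common top element. A proper Scott-closed set is a union of finite initial segments, at most one from each copy. It is irreducible only if it lies in one copy, so $D$ is sober. Every nonempty Scott-open set meets all the copies, so $D$ is not quasicontinuous. By Propositions~\ref{p:basic}(3) and~\ref{p:mor}, adding $Rep(D)$ to $\mathbf{QCC}$ gives a class that satisfies (2) and (3) but not (1).
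\end{example}

\section{Representations by kernel operators}

For a continuous domain $D$ with a basis $B$, the operator $\tau$ of \cite{WGL} sends a subset of $B$ to the set of basis elements way below one of its members. On the algebraic domain of ideals of $B$, this is a Scott-continuous kernel operator with image isomorphic to $D$ (compare \cite[Theorem I-4.17]{GHK}). We now ask whether quasicontinuous domains arise from quasialgebraic ones in the same way.

\subsection{Countably based domains}

In this subsection, open subsets of a dcpo are Scott open. Definition~\ref{d:qc}(1) extends to finite sets: if $U$ is open in a quasicontinuous domain and $G\sqsubseteq U$, then $G\subseteq\Int\ua F$ for some $F\sqsubseteq U$.

\begin{lemma}\label{l:finite}
Let $D$ be a quasicontinuous domain. Let $\mathcal V$ be a finite family of open sets that is closed under binary intersections and has a greatest member $U$, and let $G\sqsubseteq U$. There are a finite set $E$ with $G\subseteq E\subseteq U$ and upper sets $T_e\subseteq\ua e$, $e\in E$, such that $T_e=\ua e$ for $e\in G$ and
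\[
W^*=\bigcup\set{T_e}{e\in E\cap W}
\]
is open for every $W\in\mathcal V$.
\end{lemma}

\begin{proof}
List $\mathcal V$ without repetition as $W_1,\dots,W_k$, so that $W_j\subsetneq W_i$ implies $i<j$. Successively choose $F_i\sqsubseteq W_i$ such that $O_i=\Int\ua F_i$ satisfies
\[
(G\cup F_1\cup\dots\cup F_{i-1})\cap W_i\subseteq O_i.
\]
Let $E=G\cup F_1\cup\dots\cup F_k$. Put $T_e=\ua e$ for $e\in G$, and $T_e=\ua e\cap\bigcup\set{O_i}{e\in F_i}$ otherwise. We claim that
\[
W^*=\bigcup\set{O_i}{W_i\subseteq W}.
\]

If $x\in O_i$ and $W_i\subseteq W$, then $x\geq e$ for some $e\in F_i\subseteq W$, and $x\in T_e$.

Conversely, let $e\in E\cap W$ and $x\in T_e$. If $e\in G$, then $e$ and $x$ lie in $O_j$, where $W_j=W$. Otherwise $e\in F_i$ and $x\in O_i$ for some $i$. Write $W_i\cap W=W_j$. If $j=i$, then $W_i\subseteq W$ and we are done. If not, then $j>i$, so $e\in F_i\cap W_j\subseteq O_j$ and $x\in O_j$.
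\end{proof}

Note that $G\cap W\subseteq W^*\subseteq W$. We now iterate this construction.

\begin{lemma}\label{l:tower}
Let $D$ be a countably based quasicontinuous domain, let $U$ be open and let $G\sqsubseteq U$. There are a countable poset $R$, a monotone map $r:R\to U$, a subset $R^\sharp\subseteq R$ and a family $\mathcal A$ of finitely generated upper subsets of $R$ with the following properties, where $S(K)=\ua r(K\cap R^\sharp)\subseteq D$.
\begin{enumerate}
\item[{\bf(T1)}] $S(K)$ is open for every $K\in\mathcal A$, and $G\subseteq S(K)$ for some $K\in\mathcal A$.
\item[{\bf(T2)}] Let $y\in R$, let $V$ be an open neighbourhood of $r(y)$, and let $K_1,\dots,K_p\in\mathcal A$ contain $y$, where $p\geq0$. Then some $K\in\mathcal A$ satisfies
\[
y\in K\subseteq K_1\cap\dots\cap K_p\cap r^{-1}(V).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_0,B_1,\dots$ be a base of $\sigma(D)$. Start with $\mathcal V_0=\{U\}$ and $G_0=G$. Given $\mathcal V_n$ and $G_n$, Lemma~\ref{l:finite} provides a set $E_n$, sets $T^n_e$, and open sets that we denote by $W^{*n}$, for $W\in\mathcal V_n$. Let $\mathcal V_{n+1}$ be the closure under binary intersections of
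\[
\mathcal V_n\cup\set{W^{*n}}{W\in\mathcal V_n}\cup\{U\cap B_n\}.
\]
Choose $G_{n+1}$ with $G_n\subseteq G_{n+1}\sqsubseteq U$ and
\begin{equation}\label{e:G}
G_n\cap W\subseteq\Int\ua(G_{n+1}\cap W)\qquad\text{for all }W\in\mathcal V_{n+1}.
\end{equation}

Let $R=\set{(n,e)}{n\in\NN,\ e\in E_n}$, and call $n$ the \emph{level} of $(n,e)$. Give $R$ the order generated by
\[
(n,e)<(n+1,e')\quad\text{whenever } e'\in T^n_e.
\]
The map $r(n,e)=e$ is monotone. Put $R^\sharp=\set{(n,g)}{g\in G_n}$. If $(n,g)\in R^\sharp$, then $(n,g)<(n+1,g)\in R^\sharp$.

For $K\subseteq R$, write $K(n)=\set{e}{(n,e)\in K}$. Let $\mathcal A$ consist of the upper sets $K$ for which there are $n$ and $W\in\mathcal V_n$ such that
\begin{equation}\label{e:adm}
K\text{ is generated by elements of level at most }n,\quad\text{and}\quad K(n)=E_n\cap W.
\end{equation}
These sets are finitely generated. Condition \eqref{e:adm} implies $K(n+1)=E_{n+1}\cap W^{*n}$. Hence it holds, with a suitable $W$, for all larger $n$ as well.

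For (T1), let $K\in\mathcal A$ and $(n,g)\in K\cap R^\sharp$. After increasing $n$, we may assume \eqref{e:adm}. Then $g\in G_n\cap W\subseteq W^{*n}$, and \eqref{e:G} gives
\[
g\in\Int\ua(G_{n+1}\cap W^{*n}).
\]
Since $G_{n+1}\cap W^{*n}\subseteq K(n+1)$, this open set lies in $S(K)$. So $S(K)$ is open. The upper set $K$ generated by $\{0\}\times E_0$ belongs to $\mathcal A$ and satisfies $G\subseteq S(K)$.

For (T2), choose $j$ with $r(y)\in B_j\subseteq V$. Take $n$ greater than $j$ and than the level of $y$, and so large that $K_i(n)=E_n\cap W_i$ with $W_i\in\mathcal V_n$ for each $i$. Put
\[
W=U\cap B_j\cap W_1\cap\dots\cap W_p\in\mathcal V_n,
\]
and let $K$ be the upper set generated by $y$ and $\{n\}\times(E_n\cap W)$. An element $(n,e)\geq y$ belongs to every $K_i$ and satisfies $e\geq r(y)$, so $e\in W$. Hence $K(n)=E_n\cap W$ and $K\in\mathcal A$. All generators of $K$ lie in the upper sets $K_i$ and $r^{-1}(V)$, which gives the required inclusion.
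\end{proof}

\begin{theorem}\label{t:kernel}
A dcpo is a countably based quasicontinuous domain if and only if it is isomorphic to the image of a Scott-continuous kernel operator on a countably based quasialgebraic domain.
\end{theorem}

\begin{proof}
Suppose that $s$ and $\rho$ make $D$ a retract of a countably based quasialgebraic domain $Y$. If $x\in V\in\sigma(D)$, choose a finite $F$ with $\ua F$ open and $s(x)\in\ua F\subseteq\rho^{-1}(V)$. Then $x\in s^{-1}(\ua F)\subseteq\ua\rho(F)\subseteq V$, so $D$ is quasicontinuous. It is countably based because $s$ is a topological embedding.

Conversely, let $D$ be a countably based quasicontinuous domain. For each pair $B,U$ of members of a countable base, choose a finite $G$ with $B\subseteq\ua G\subseteq U$, if there is one. This gives countably many pairs $(G_c,U_c)$ such that, whenever $x\in V\in\sigma(D)$, some $c$ satisfies $x\in\ua G_c\subseteq U_c\subseteq V$. Apply Lemma~\ref{l:tower} to each pair, obtaining $R_c$, $r_c$, $R_c^\sharp$ and $\mathcal A_c$.

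Let $P_o$ be the disjoint union of $D$ and all the $R_c$. Let $r:P_o\to D$ be the identity on $D$ and $r_c$ on $R_c$. Define a context $\PP$ with the countable attribute set $P_a=\bigcup_c\mathcal A_c$ by
\[
z\vDash K\ \Leftrightarrow\ z\in K\ \text{ or }\ r(z)\in S(K).
\]

\emph{Claim 1. If $M\sqsubseteq\alpha(z)$ and $r(z)\in V\in\sigma(D)$, then some attribute $K$ satisfies $z\in\omega(K)\subseteq\omega(M)\cap r^{-1}(V)$.}

If $L\in M$ and $r(z)\in S(L)$, we may replace $V$ by the open set $V\cap S(L)$ and delete $L$ from $M$. So assume that $z\in L$ for all $L\in M$. If $z\in D$, then $M=\emptyset$. Choose $c$ with $z\in\ua G_c\subseteq U_c\subseteq V$, and take $K\in\mathcal A_c$ with $G_c\subseteq S(K)$. Then $z\in\omega(K)\subseteq r^{-1}(U_c)$. If $z\in R_c$, then $M\subseteq\mathcal A_c$, and we take $K$ from (T2). For $L\in M$ we have $K\subseteq L$, and hence $\omega(K)\subseteq\omega(L)$. Also $S(K)\subseteq\ua r(K)\subseteq V$. This proves the claim.

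\emph{Claim 2. If $K\in\mathcal A_c$ is generated in $R_c$ by the finite set $F$, then $\omega(K)=\ua F$ in the object preorder of $\PP$.}

Since $F\subseteq\omega(K)$, one inclusion is clear. Let $z\vDash K$. If $z\in K$, choose $y\in F$ below $z$ in $R_c$. Otherwise choose $w\in K\cap R_c^\sharp$ with $r(w)\leq r(z)$, and then $y\in F$ below $w$ in $R_c$. In both cases $r(y)\leq r(z)$. Now let $y\vDash L$. If $r(y)\in S(L)$, then $r(z)\in S(L)$. If $y\in L$, then $z\in L$ in the first case, while $w\in L$ and so $r(z)\in S(L)$ in the second. Thus $\alpha(y)\subseteq\alpha(z)$, as required.

The two claims show that $\PP$ satisfies (QC). By Theorem~\ref{t:rep}, the attribute topology of $Y=\Wit(\PP)$ is its Scott topology. If $Q\in[M]$, apply Claim 1 to a witness for $M$ in $Q$, with $V=D$. With $K$ and $F$ as in the claims, Proposition~\ref{p:basic}(2) gives
\[
Q\in[K]=\langle F\rangle\subseteq[M].
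\]
So $Y$ is quasialgebraic and countably based.

Define $s:D\to Y$ by $s(x)=\alpha(x)$. It is Scott-continuous because $s^{-1}([K])=S(K)$. The relation $\HH(z)=\set{V\in\sigma(D)}{r(z)\in V}$ is a morphism $\PP\to Rep(D)$: condition (M1) is clear, and (M2) follows from Claim 1. It induces a Scott-continuous function $\rho:Y\to D$ such that, for $V\in\sigma(D)$,
\[
\rho(Q)\in V\ \Leftrightarrow\ (\exists z\in P_o)\ (\alpha(z)\subseteq Q,\ r(z)\in V).
\]
We have $\rho(\alpha(z))=r(z)$, so $\rho\circ s=\mathrm{id}_D$. If $K\in s(\rho(Q))$, then $\rho(Q)\in S(K)$. Hence $r(z)\in S(K)$ for some $z$ with $\alpha(z)\subseteq Q$, and therefore $K\in Q$. Thus $s\circ\rho$ is a Scott-continuous kernel operator on $Y$, and its image is isomorphic to $D$.
\end{proof}

\subsection{A domain without such a representation}

We now show that the countability assumption cannot be omitted. Let $Z$ consist of the following distinct points:
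\[
a_t\ \ (t\in\mathbb R),\qquad
u_f\ \ (f:\{1,2,\dots\}\to\NN),\qquad
d^m_{i,j,k}\ \ (m\geq1,\ i\in\mathbb Z,\ j,k\in\NN),
\]
where $m$ is an integer. Define a partial order $\preceq$ by the following complete list of comparabilities:
\begin{gather*}
a_t\preceq a_{t'}\text{ if }t\leq t',\qquad
u_f\preceq u_g\text{ if }f\leq g\text{ pointwise},\qquad
d^m_{i,j,k}\preceq d^m_{i,j,k'}\text{ if }k\leq k',\\
a_t\preceq d^m_{i,j,k}\text{ if }t\leq i/m,\qquad
u_f\preceq d^m_{i,j,k}\text{ if }f(m)\leq\min(j,k).
\end{gather*}
Let $C^m_{i,j}$ be the chain $\set{d^m_{i,j,k}}{k\in\NN}$. Call a $\preceq$-upper set $V$ \emph{open} if it satisfies these conditions:
\begin{enumerate}
\item[{\bf(O1)}] if $V\neq\emptyset$, then $V$ contains some $u_f$;
\item[{\bf(O2)}] if $a_t\in V$, then $a_{t'}\in V$ for some $t'<t$;
\item[{\bf(O3)}] if $d^m_{i,j,k}\in V$, then $V$ meets $C^m_{i-1,k}$.
\end{enumerate}
Condition (O3) links the chains in a manner similar to Johnstone's dcpo \cite{Johnstone}. The points $u_f$ form a directed set, and the points $a_t$ form a chain, as does each $C^m_{i,j}$. Hence the open sets form a topology $\mathcal O$. Let $\PP_Z=(Z,\mathcal O,\in)$. Its object preorder $\leq$ contains $\preceq$.

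Write $U_f$ for the $\preceq$-upper set generated by $u_f$. It meets $C^m_{i,j}$ whenever $j\geq f(m)$. Therefore
\begin{equation}\label{e:auto}
\text{every set containing $U_f$ satisfies (O3) at all $d^m_{i,j,k}$ with $k\geq f(m)$.}
\end{equation}
In particular, $U_f$ is open.

\begin{lemma}\label{l:Zqc}
The context $\PP_Z$ is quasicontinuous.
\end{lemma}

\begin{proof}
Let $z\in W\in\mathcal O$. It suffices to find an open $V$ containing $z$ and a set $E\sqsubseteq W$ such that every point of $V$ is $\preceq$-above a point of $E$. If $z=u_f$, take $V=U_f$ and $E=\{z\}$. In the remaining cases, fix $u_f\in W$.

Let $z=d^m_{i,j,k}$. For each $l$ with $k\leq l<f(m)$, the set $W$ meets $C^m_{i-1,l}$ by (O3). Choose a point of this intersection with last index at least $f(m)$. Let $E$ consist of these points, $z$ and $u_f$. By \eqref{e:auto}, the $\preceq$-upper set $V$ generated by $E$ is open.

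Let $z=a_t$. Choose $t_0<t_1<t$ with $a_{t_0}\in W$, and put $i_m=\lfloor mt_1\rfloor$. For all $m$ and $j$ we have $a_{t_0}\preceq d^m_{i_m+1,0,j}$, so $W$ meets $C^m_{i_m,j}$ by (O3). For $j<f(m)$, choose $c_{m,j}\in W\cap C^m_{i_m,j}$ with last index at least $f(m)$. Let $V$ be the $\preceq$-upper set generated by $u_f$, all the $c_{m,j}$, and all $a_{t'}$ with $t'>t_1$.

The set $V$ contains $C^m_{i,j}$ for $i>i_m$, and it meets $C^m_{i_m,j}$ for every $j$. Its points $d^m_{i,j,k}$ with $i\leq i_m$ have $k\geq f(m)$. So (O3) holds by \eqref{e:auto}, and $V$ is open. For all but finitely many $m$ we have $i_m/m\geq t_0$, and then $a_{t_0}\preceq c_{m,j}$. We may therefore let $E$ consist of $a_{t_0}$, $u_f$ and the finitely many remaining $c_{m,j}$.
\end{proof}

\begin{lemma}\label{l:Zorder}
In the object preorder of $\PP_Z$ the following hold.
\begin{enumerate}[(1)]
\item If $t>0$, then $a_t\not\leq d^m_{0,j,k}$.
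\item If $u_g\leq d^m_{i,j,k}$, then $g(m)\leq j$.
\item If $d^{m'}_{i',j',k'}\leq d^m_{i,j,k}$, then $m'=m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (2) holds because $U_g$ is open. Let $f$ be constant with value $k+1$. For (1), add to $U_f$ all $a_t$ with $t>0$, all chains $C^n_{p,q}$ with $p\geq1$, and all $d^n_{0,q,l}$ with $l>k$. By \eqref{e:auto} the result is open, and it omits $d^m_{0,j,k}$. For (3), add to $U_f$ all chains $C^{m'}_{p,q}$. The result is open, and it omits $d^m_{i,j,k}$ if $m\neq m'$.
\end{proof}

\begin{theorem}\label{t:counter}
The dcpo $X=\Wit(\PP_Z)$ is a quasicontinuous domain that is not a retract of any quasialgebraic domain.
\end{theorem}

\begin{proof}
Quasicontinuity follows from Lemma~\ref{l:Zqc} and Theorem~\ref{t:rep}. Suppose that $Y$ is quasialgebraic and that $s:X\to Y$ and $\rho:Y\to X$ are Scott-continuous with $\rho\circ s=\mathrm{id}_X$. The sets
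\[
O=Z\setminus\set{a_t}{t\in\mathbb R},\qquad V=Z\setminus\set{a_t}{t\leq0}
\]
are open, so they are attributes of $\PP_Z$. Choose $F\sqsubseteq Y$ with $\ua F$ Scott open and
\[
s(\alpha(a_1))\in\ua F\subseteq\rho^{-1}([V]).
\]
Put $F_0=\set{y\in F}{O\notin\rho(y)}$, and consider the upper set $T=s^{-1}(\ua F_0)$ of $X$.

Some $y\in F$ lies below $s(\alpha(a_1))$. Then $\rho(y)\subseteq\alpha(a_1)$, so $y\in F_0$. Hence $\alpha(a_1)\in T$. For any $y\in F_0$, a witness for $\{V\}$ in $\rho(y)$ lies in $V\setminus O$. Thus
\begin{equation}\label{e:F0}
(\forall y\in F_0)(\exists t>0)\ \alpha(a_t)\subseteq\rho(y).
\end{equation}
Every member of $T$ therefore contains $\alpha(a_t)$ for some $t>0$. By Lemma~\ref{l:Zorder}(1), no $\alpha(d^m_{0,j,k})$ belongs to $T$.

Let $\gamma^m_{i,j}=\bigcup_k\alpha(d^m_{i,j,k})$, a directed supremum in $X$. Condition (O3) says that
\begin{equation}\label{e:link}
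\alpha(d^m_{i,j,k})\subseteq\gamma^m_{i-1,k}.
\end{equation}
Fix $m$. Since $\alpha(a_1)\subseteq\gamma^m_{m,0}$, there is a least $i_m\geq0$ such that $\gamma^m_{i_m,j_m}\in T$ for some $j_m$. If $\alpha(d^m_{i_m,j_m,k})$ belonged to $T$, we would have $i_m\geq1$, and \eqref{e:link} would contradict the minimality of $i_m$. Hence
\begin{equation}\label{e:miss}
\alpha(d)\notin T\qquad\text{for all }m\geq1\text{ and }d\in C^m_{i_m,j_m}.
\end{equation}

Define $f(m)=j_m+1$ and $W=Z\setminus\set{u_g}{g\not\geq f}$. This set is open, and $\rho(F_0)\subseteq[W]$ by \eqref{e:F0}. As $F_0$ is finite and $Y$ is quasialgebraic, there is $F'\sqsubseteq Y$ with $\ua F'$ Scott open and
\[
F_0\subseteq\ua F'\subseteq\ua F\cap\rho^{-1}([W]).
\]
The Scott-open set $s^{-1}(\ua F')$ contains $T$, and so it contains every $\gamma^m_{i_m,j_m}$. For each $m$ there is therefore $z_m\in C^m_{i_m,j_m}$ with $s(\alpha(z_m))\in\ua F'$. Since $F'$ is finite, some $y'\in F'$ lies below both $s(\alpha(z_m))$ and $s(\alpha(z_n))$, where $m\neq n$. Consequently
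\[
W\in\rho(y')\subseteq\alpha(z_m)\cap\alpha(z_n).
\]

Suppose that $O\in\rho(y')$. A witness for $\{O,W\}$ in $\rho(y')$ is a point $z\in O\cap W$ with $z\leq z_m$ and $z\leq z_n$. By Lemma~\ref{l:Zorder}(3), it lies in none of the chains. So $z=u_g$ for some $g\geq f$. But Lemma~\ref{l:Zorder}(2) gives $g(m)\leq j_m<f(m)$, which is impossible.

Hence $O\notin\rho(y')$. Choose $y\in F$ with $y\leq y'$. Then $O\notin\rho(y)$, so $y\in F_0$ and $\alpha(z_m)\in T$. This contradicts \eqref{e:miss}.
\end{proof}

\section{Conclusions and future work}

The equivalence of Wang, Guo and Li extends from continuous to quasicontinuous domains, and it needs neither a kernel operator nor a selection of finite sets. For witnessed concepts and their morphisms, no countably axiomatizable class of contexts gives a further extension. Kernel operators on quasialgebraic domains account for every countably based quasicontinuous domain, but not for every quasicontinuous domain.

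Two questions remain. Theorem~\ref{t:max} concerns the category $\mathbf{CXT}$, and it does not exclude representations of other dcpos by a different notion of concept. It would be useful to know which other notions admit a largest axiomatizable class. Also, Theorems~\ref{t:kernel} and~\ref{t:counter} show that the retracts of quasialgebraic domains form a proper subclass of the quasicontinuous domains that contains all the countably based ones. We do not have an intrinsic description of this subclass.

\begin{thebibliography}{99}

\bibitem{AJ} M. Abbadini, A. Jung, On the symmetry behind duality, arXiv:2507.18245, 2025.

\bibitem{Erne} M. Ern\'e, Categories of locally hypercompact spaces and quasicontinuous posets, Appl. Categ. Structures 26 (2018) 823--854.

\bibitem{GW} B. Ganter, R. Wille, Formal Concept Analysis: Mathematical Foundations, Springer, 1999.

\bibitem{GHK} G. Gierz, K. H. Hofmann, K. Keimel, J. D. Lawson, M. Mislove, D. S. Scott, Continuous Lattices and Domains, Cambridge University Press, 2003.

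\bibitem{GLS} G. Gierz, J. D. Lawson, A. Stralka, Quasicontinuous posets, Houston J. Math. 9 (1983) 191--208.

\bibitem{GL} J. Goubault-Larrecq, Non-Hausdorff Topology and Domain Theory, Cambridge University Press, 2013.

\bibitem{HDW} Z. He, Z. Dong, K. Wang, Sobriety of Scott topologies under countability conditions, arXiv:2609.24001, 2026.

\bibitem{HKZ} P. Hitzler, M. Kr\"otzsch, G.-Q. Zhang, A categorical view on algebraic lattices in formal concept analysis, Fund. Inform. 74 (2006) 301--328.

\bibitem{HLG} M. Huang, Q. Li, L. Guo, Formal contexts for algebraic domains, Electron. Notes Theor. Comput. Sci. 301 (2014) 79--90.

\bibitem{Johnstone} P. T. Johnstone, Scott is not always sober, in: Continuous Lattices, Lecture Notes in Math. 871, Springer, 1981, 282--283.

\bibitem{Keisler} H. J. Keisler, Model Theory for Infinitary Logic, North-Holland, 1971.

\bibitem{Magill} K. D. Magill, Jr., A survey of semigroups of continuous selfmaps, Semigroup Forum 11 (1975/76) 189--282.

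\bibitem{SXZ} C. Shen, X. Xi, D. Zhao, A quasicontinuous domain without an interval retract, arXiv:2609.20284, 2026.

\bibitem{Spreen} D. Spreen, Domains, information frames, and their logic, arXiv:2504.12182, 2025.

\bibitem{Wang} L. Wang, Lawson compact domains and generalized closure spaces, arXiv:2611.40360, 2026.

\bibitem{WGL} L. Wang, L. Guo, Q. Li, Continuous domains in formal concept analysis, arXiv:1912.04496, 2019.

\bibitem{Xu} X. Xu, Countable quasicontinuous domains are quasialgebraic, Proc. Amer. Math. Soc. 154 (2026) 4649--4655; arXiv:2510.26522.

\bibitem{ZS} G.-Q. Zhang, G. Shen, Approximable concepts, Chu spaces, and information systems, Theory Appl. Categ. 17 (2006) 80--102.

\end{thebibliography}

\end{document}
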